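# A Short Proof of the Cost Bound for Lifted And/Or Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Smith and Gogate showed that the time and space needed for inference in a lifted And/Or schematic are bounded, up to a constant factor, by the largest number of leaves generated by one of its clusters. Their argument rests on three counting theorems and a procedure that rewrites nested differences of binomial coefficients. We give a simpler proof. The bound follows from the observation that a branch of the search is determined by the counting store it produces. The exact number of leaves follows from one induction, in which conditioning doubles the argument of a function and decomposition takes a finite difference. The induction covers any number of decomposers in any position, including a case in which the earlier counting procedure fails.

## 1 Introduction

Lifted inference algorithms save work in statistical relational models by treating interchangeable objects as a group. Search-based algorithms, such as probabilistic theorem proving [3] and lifted recursive conditioning [5], branch on how many objects satisfy a predicate and solve identical independent subproblems only once. Knowing the cost of such a search in advance is useful. For instance, it tells a sampler when it can afford to switch to exact inference.

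Smith and Gogate [6] introduced lifted And/Or schematics for this purpose. Their main result (Theorem 4.1 of [6]) bounds the cost of inference by the leaf counts of the clusters of a tree decomposition. They count leaves separately for paths with no decomposer, paths with one decomposer, and paths that count over a decomposed variable. Further decomposers are handled by a rewriting procedure, countPathLeaves. The step from leaf counts to running time is stated without a detailed argument. We know of no other proof of the theorem. Related width bounds exist for lifted variable elimination [7] and for cell-based model counting [8], but they concern other algorithms and do not give these leaf counts.

This paper makes the following contributions:

1. We prove the cost bound directly, without any formula for the number of leaves. The argument adapts the context-counting argument for propositional search, due to Darwiche [1] and to Dechter and Mateescu [2].
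2. We replace the three counting theorems and the rewriting procedure by one recurrence. The idea of subtracting the compositions with a zero in a given position is Smith and Gogate's. The new step is to start the search from all compositions into an *arbitrary* number of parts, which lets an induction remove one node at a time.

The supplementary material gives complete proofs. They use no result from [6].

## 2 Background and Terminology

**Blocks and Cells.** Once evidence has been absorbed, the objects are grouped into *blocks*, which are counted over separately. In [6], a block is identified by a set of variables counted together and a part of their domain. Block $p$ has size $c_p\ge1$. A *cell* of a block is a truth assignment to the predicates currently conditioned on in that block. Lifted search records how many objects fall into each cell [4, 5].

**Weak Compositions.** A *weak composition* of $c\ge 1$ into $k$ parts is a list of $k$ non-negative integers with sum $c$. There are $W(c,k)=\binom{c+k-1}{c}$ of them. In particular, $W(c,0)=0$.

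## 3 Schematics and Their Search Spaces

We recall the features of the framework of [6] that affect cost.

**Definition** A *schematic* is a rooted tree of Or nodes and And nodes. An Or node has one child and carries a predicate, a counting argument, a block, and a truth value that may be unknown. An And node carries weighted formulas over Or nodes above it, and is joined to those Or nodes by *back edges*. An edge from an And node to a child may carry a *decomposer*, which names a block.

We regard each decomposer as a node subdividing its edge. The nodes then fall into four types, according to how the search branches at them.

| Type | Node | Branches |
|---|---|---|
| $\mathsf O$ | Or node of unknown value whose counting argument is not decomposed | One for each way of splitting every count of its block into a true part and a false part |
| $\mathsf B$ | Or node of unknown value whose counting argument is decomposed | Two, one for each value of a single ground atom |
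| $\mathsf D$ | Decomposer | One for each cell of its block with positive count. The selected cell is recorded and the counts are unchanged |
| $\mathsf N$ | And node, or Or node of known value | One, which records nothing |

A *path sequence* is a set of nodes lying on one root-to-leaf path, ordered from the root down. Over a path sequence $X$, the cells of block $p$ are the truth assignments to the $\mathsf O$-nodes of $p$ in $X$.

**Definition** A *store* over a path sequence $X$ consists of:

1. for each block $p$, non-negative integer counts of its cells, with sum $c_p$;
2. for each $\mathsf B$-node in $X$, a truth value;
3. for each decomposer $d$ in $X$, a truth assignment to the $\mathsf O$-nodes of its block that precede $d$ in $X$. This assignment must agree with some cell of that block with positive count.

Let $\Sigma(X)$ be the set of stores over $X$. The set $\Sigma(\varnothing)$ has one element, the *initial store*. For $Y\subseteq X$, the *restriction* $\sigma|_Y$ adds up the counts of cells that agree on $Y$ and deletes all other data about nodes outside $Y$. This is the summing-out operation of [6]. It preserves condition 3, so $\sigma|_Y\in\Sigma(Y)$.

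**3.1 Evaluating a Schematic.** The *context* $K_v$ of a node $v$ consists of the decomposers above $v$ and the Or nodes above $v$ that have a back edge into the subtree rooted at $v$. If $u$ is a child of $v$, then $K_u\subseteq K_v\cup\{v\}$. Algorithm 1 merges the two evaluation functions of [6], summing out atoms as soon as they leave the context. It is first called on the root with the initial store.

---

**Algorithm 1** Function eval$(v,\sigma)$, where $\sigma\in\Sigma(K_v)$

1. If $(v,\sigma)$ is in the cache, return its value.
2. For each store $\tau$ obtained from $\sigma$ by a branch at $v$, and each child $u$ of $v$, call eval$(u,\tau|_{K_u})$.
3. Combine the results. An Or node adds them with their binomial multiplicities. A decomposer raises each to the count of the selected cell and multiplies. An And node multiplies them together with the weights of its formulas.
4. Cache the value and return it.

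---

The pseudocode of [6] caches only at Or nodes, and we cover that variant as well. As in [6], cost is measured by the size of the explored search space. Thus arithmetic (including powers and binomial coefficients) and cache access have unit cost. The constant in $O(\cdot)$ may depend on the shape of the schematic, but not on the block sizes.

## 4 Complexity Analysis

**4.1 Clusters.** The tree decomposition $D_S$ associated with a schematic $S$ is the one induced by a depth-first order. Take the graph of tree edges and back edges on the And and Or nodes.¹ Eliminate the nodes, descendants before ancestors, each time joining the remaining neighbors pairwise. The *cluster* $C_v$ consists of $v$, its neighbors when it is eliminated, and the decomposers above $v$. Throughout this process every edge joins a node to an ancestor, so $C_v$ is a path sequence.

The *search tree* of a path sequence $X$ starts from the initial store and branches at each node of $X$ in turn, with no caching or summing out. Let $SS(X)$ be its number of leaves. For a cluster, this is the quantity $SS_C$ of [6].

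**4.2 Counting the Leaves.** Fix a block size $c$. For a word $w$ over $\{\mathsf O,\mathsf B,\mathsf D,\mathsf N\}$, put $F_w(0)=0$. For $k\ge1$, with $\varepsilon$ the empty word, put

$$
\begin{aligned}
F_\varepsilon(k)&=W(c,k), & F_{\mathsf Nw}(k)&=F_w(k), \qquad F_{\mathsf Bw}(k)=2F_w(k),\\
F_{\mathsf Ow}(k)&=F_w(2k), \qquad & F_{\mathsf Dw}(k)&=k\,\bigl(F_w(k)-F_w(k-1)\bigr).
\end{aligned}
\tag{1}
$$

**Theorem 4.1** *Let $X$ be a path sequence, and let $w_p$ list in order the types of its nodes in block $p$. Then $SS(X)=\prod_p F_{w_p}(1)$, where the factor for $p$ is computed with $c=c_p$.*

**Example** The word $\mathsf O^t$ gives $W(c,2^t)$. The word $\mathsf O^a\mathsf D$, followed by $b$ letters $\mathsf O$ and $d$ letters $\mathsf B$ in any order, gives

$$2^{a+d}\bigl(W(c,2^{a+b})-W(c,2^{a+b}-2^b)\bigr).$$

These formulas are Theorems 2.1–2.3 in the supplement of [6].

**Example** Suppose that $w$ has $r$ letters $\mathsf O$ and no letter $\mathsf B$, and abbreviate $F_w(k)$ by $[k2^r]$. The $\mathsf O$ rule leaves this symbol unchanged, and the $\mathsf D$ rule reads $[q]\mapsto (q/2^r)([q]-[q-2^r])$. This is the rewriting step of countPathLeaves, so (1) also justifies its repeated use.

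**Example** For $R(x)\vee R(y)\vee T(x)\vee U(x,y)$, condition on $R$, decompose on $x$, condition on $T$, decompose on $y$, and condition on $U$. The word is $\mathsf{ODBDB}$, so the number of leaves is

$$4F_{\mathsf{DD}}(2)=8\bigl(F_{\mathsf D}(2)-F_{\mathsf D}(1)\bigr)=8(2c-1).$$

On this path countPathLeaves asks for compositions into $6/4$ parts, because it corrects for $\mathsf B$-nodes only at the end.

**4.3 Overall Complexity.** We can now state the theorem of Smith and Gogate, with an explicit bound on the number of calls.

**Theorem 4.2** *Let $S$ be a schematic with $n$ nodes, decomposers included, and let $M$ be the maximum of $SS(C)$ over the clusters $C$ of $D_S$. Algorithm 1 makes at most $nM$ calls and creates at most $nM$ cache entries. Inference in $S$ takes $O(M)$ time and space, whether values are cached at all nodes or only at Or nodes.*

## 5 Conclusions

The cost of lifted And/Or search is bounded for the same reason as in the propositional case: distinct branches at a node produce distinct stores, and the leaves of a cluster enumerate its stores. Evaluating the bound is a separate question, which recurrence (1) answers for every path. The recurrence can therefore replace countPathLeaves wherever the cost of exact inference has to be predicted.

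## Footnotes

¹ The description in [6] does not explicitly list the tree edges. They are included in the propositional construction [2], and the theorem needs them. Consider a path $R,T,A_1,A_2$, where $R$ and $T$ are $\mathsf O$-nodes of one block, the And node $A_1$ mentions only $R$, and the And node $A_2$ mentions only $T$. Back edges alone give clusters with at most $c+1$ leaves, but $A_1$ is called $W(c,4)$ times.

# Supplementary Material

## A Branches and Stores

**Lemma A.1** *Let $X$ be a path sequence and $v$ a node below all of $X$. As $\sigma$ ranges over $\Sigma(X)$, the branches at $v$ from $\sigma$ produce each store in $\Sigma(X\cup\{v\})$ exactly once. Consequently $SS(X)=|\Sigma(X)|$ for every path sequence $X$.*

Proof: By definition, a store over $X\cup\{v\}$ amounts to its restriction to $X$ together with a split of each count of $v$'s block (type $\mathsf O$), a truth value ($\mathsf B$), a cell of positive count ($\mathsf D$), or nothing ($\mathsf N$). No split can violate condition 3, since a positive count always leaves a positive part. These additional data are exactly the branches at $v$. The last statement follows by induction on $|X|$. ∎

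## B Proof of Correctness for the Recurrence

Proof of Theorem 4.1: The conditions defining a store concern each block separately, so $\Sigma(X)$ is a Cartesian product over blocks. By Lemma A.1, it suffices to treat one block, of size $c$.

Branching depends only on the current list of counts. Let $L_w(h)$ be the number of leaves that the word $w$ generates from a list $h$ of any length. A zero entry splits only into zeros and is never selected by a decomposer, so *deleting a zero entry does not change $L_w(h)$*. Let $H_k$ be the set of weak compositions of $c$ into $k$ parts. We claim that

$$\sum_{h\in H_k}L_w(h)=F_w(k)\qquad\text{for all }k\ge0.$$

The case $k=1$ is the theorem. Both sides vanish for $k=0$, and for the empty word both equal $|H_k|$. Assume the claim for $w$ and all $k$, and put one letter in front of $w$.

- The letter $\mathsf N$ leaves each term unchanged, and $\mathsf B$ doubles it.
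- The letter $\mathsf O$ splits each entry in two. Every list in $H_{2k}$ arises exactly once, from the list of its pair sums. The total is therefore $F_w(2k)$.
- The letter $\mathsf D$ selects a position $i$ with $h_i>0$. For fixed $i$, deleting the $i$th entry maps the lists with $h_i=0$ bijectively onto $H_{k-1}$ and preserves $L_w$. The lists with $h_i>0$ thus contribute $F_w(k)-F_w(k-1)$, and there are $k$ positions.

These are the rules in (1). ∎

## C Proof of the Complexity Result

Proof of Theorem 4.2: Fix a node $v$ and let $Y=K_v\cup\{v\}$.

First, $Y$ lies in a cluster $C$. Suppose $v$ is not a decomposer, and let an ancestor $a$ of $v$ have a back edge into the subtree of $v$. Eliminating a neighbor of $a$ below $v$ joins $a$ to that neighbor's parent, so $a$ is adjacent to $v$ by the time $v$ is eliminated. Hence $Y\subseteq C_v$. If $v$ is a decomposer with child $u$, then $Y=K_u\subseteq C_u$.

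Second, every store over $Y$ is the restriction of a store over $C$. To extend it, make the additional $\mathsf O$- and $\mathsf B$-nodes false in every occupied cell and every record. Then let each additional decomposer agree with any occupied cell of its block. By Lemma A.1,

$$|\Sigma(Y)|\le|\Sigma(C)|=SS(C)\le M.$$

Because of the cache, line 2 of Algorithm 1 is executed at $v$ at most once for each $\sigma\in\Sigma(K_v)$. By Lemma A.1, these executions take at most $|\Sigma(Y)|\le M$ branches in total. So each child of $v$ is called at most $M$ times. The root is called once, which gives at most $nM$ calls and hence at most $nM$ cache entries. Charging the work on each branch to the calls it makes leaves $O(1)$ work per call, so time and space are $O(M)$.

If only Or nodes are cached, the same argument bounds the calls issued by Or nodes, together with the root call, by $nM$. Every other call descends from one of these through And nodes and decomposers alone. Such a node issues at most $2^n$ calls per visit, and the depth is at most $n$. The total therefore grows by a factor depending only on $n$, and remains $O(M)$. ∎
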